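# Zooming Thompson Sampling without Clipping: A Sharp Variance Threshold for Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In Lipschitz bandits, an agent chooses among a continuum of arms, and zooming algorithms decide on the fly which arms to keep track of. The Zooming TS algorithm of Kang, Hsieh and Lee selects among these arms by Thompson Sampling (TS). However, it inflates the sampling variance and clips every sample from below, so that each sample is an upper confidence bound. We ask how much variance the algorithm needs once the clipping is removed. On $[0,1]^p$ with $p\ge2$, the threshold is exactly $p/(p+2)$ times the posterior variance, for every zooming dimension $z>0$. Above the threshold, unclipped sampling with a suitable radius has the optimal regret $\tilde O(T^{(z+1)/(z+2)})$. Below it, the worst-case regret is polynomially larger under every activation rule. Hence the ordinary posterior variance is the smallest one that works in all dimensions. We also find the threshold for $p=1$, and we show that the ordinary posterior can have linear regret if it is combined with the original confidence radius.

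## 1 Introduction

The Lipschitz bandit models sequential optimization of a noisy function about which little is known beyond its modulus of continuity. The zooming algorithm (Kleinberg et al., 2019) covers the arm space by balls around finitely many active arms. A ball shrinks as its arm is pulled, and a new arm is activated whenever a point becomes uncovered. If active arms are selected by an Upper Confidence Bound (UCB) rule, the regret over $T$ rounds is $\tilde O(T^{(z+1)/(z+2)})$, where $z$ is the zooming dimension. We call this the *zooming rate*.

Kang et al. (2024) replaced the UCB rule by TS and used the resulting Zooming TS algorithm to tune the hyperparameters of contextual bandits. Their samples differ from posterior samples in two ways. The variance is multiplied by $52\pi\ln T$, and the Gaussian perturbation is clipped so that every sample lies at least two confidence radii above the empirical mean. Their analysis relies on this optimism, and their Appendix D describes the clipping as inevitable.

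There is a real obstacle here. With finitely many arms, an arm that TS underestimates delays only its own exploration. Under zooming, its ball also stops shrinking, and no other arm can be activated inside that ball. Moreover, a newly activated arm has a very large ball. Any one of polynomially many arms can therefore halt the search, and the longer the search takes, the more such arms are created.

We determine when unclipped TS overcomes this obstacle. Let $\kappa$ be the ratio of the sampling variance to the posterior variance, let $p$ be the dimension of the space, and put
$$\kappa^*(p,z)=\max\left\{\frac{p}{p+2},\ \frac1{z+2}\right\}<1 .$$
For $p\ge2$ this equals $p/(p+2)$. Our contributions are the following.

1) For every constant $\kappa>\kappa^*$, unclipped Zooming TS attains the zooming rate when an arm with $n$ pulls has radius $1/\sqrt n$. This covers the ordinary posterior, $\kappa=1$, and needs no knowledge of $T$ or $z$. The same theorem shows that the clipping can be deleted from the original algorithm.

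2) For every $\kappa<\kappa^*$ and $0<z\le p$, the algorithm misses the zooming rate by a power of $T$. Neither a larger radius nor a different activation rule repairs this.

3) With the radius of Kang et al. (2024), every $\kappa<13/4$ gives linear regret on a fixed function of zooming dimension zero.

**Notations:** $B(v,r)$ is the closed ball of radius $r$ around $v$, and $\|\cdot\|$ is the supremum norm. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $x_+=\max\{x,0\}$. The *dyadic* numbers are $1,1/2,1/4,\dots$. The symbol $\tilde O$ hides powers of $\ln T$.

## 2 Related Work

The zooming rate is attained by optimistic algorithms (Kleinberg et al., 2019; Bubeck et al., 2011). Potfer and Perchet (2026) refine it into integral bounds using phased elimination, and Nguyen et al. (2025) treat non-stationary rewards. Our subject is which sampling rules attain this rate, and the closest earlier work is Kang et al. (2024).

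For TS on a continuum, Grant and Leslie (2020) bound the Bayesian regret, which is an average over a prior. Chowdhury and Gopalan (2017) and Roy et al. (2026) give frequentist bounds for functions in a reproducing kernel Hilbert space, with a variance inflation that grows with the horizon. Our upper bound holds for each Lipschitz function and allows the variance to be deflated. In a related spirit, Ben Yahmed et al. (2026) study LinUCB with radii too small to be valid confidence radii.

Two ideas in our proofs come from finite-armed bandits. The comparison between rounds with low samples and pulls of a reference arm (Lemma A.1) is due to Agrawal and Goyal (2017). The fact that an understated variance lets early bad luck cause polynomial regret is studied by Fan and Glynn (2021), and it accounts for the term $1/(z+2)$ in $\kappa^*$. The term $p/(p+2)$ comes from the interaction between sampling and activation, which has no finite-armed counterpart.

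## 3 Preliminaries

Let $(A,\mathrm{Dist})$ be a compact metric space of diameter at most $1$. We assume that it has dimension $p$ in the following sense. For $0<r\le d$, a ball of radius $d$ contains at most
$$D\,(d/r)^p \tag{1}$$
points with pairwise distances greater than $r$. The cube $[0,1]^p$ with the supremum norm satisfies (1) with $D=3^p$.

At round $t$ the agent pulls $v_t\in A$ and observes $f(v_t)$ plus noise, where $f$ is $1$-Lipschitz. Given the arm, the noise is independent of the past, centered and $1$-sub-Gaussian. Its law may depend on the arm. Fix a maximizer $v^*$, and write $f^*=f(v^*)$ and $\Delta(v)=f^*-f(v)$. The regret is
$$R_L(T)=\mathbb E\sum_{t=1}^T\Delta(v_t).$$

For $z\ge0$ and $K\ge1$, let $\mathcal L(z,K)$ be the class of $1$-Lipschitz functions such that, for every $r\in(0,1]$, the set $\{r/2<\Delta\le r\}$ can be covered by at most $Kr^{-z}$ balls of radius $r$. These functions have zooming dimension at most $z$.

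The *count* $n_t(v)$ is the number of pulls of $v$ before round $t$, and $\hat f_t(v)$ is their average reward. Given $a\ge1$ and $\kappa>0$, define
$$r_t(v)=\frac{a}{\sqrt{n_t(v)}},\qquad I_t(v)=\hat f_t(v)+\sqrt{\frac{\kappa}{n_t(v)}}\,Z_{t,v}, \tag{2}$$
where the $Z_{t,v}$ are independent standard normal variables. For $\kappa=1$, $I_t(v)$ is a draw from the posterior of $f(v)$ under standard Gaussian noise and independent flat priors on the arms. This is what we mean by the ordinary posterior.

In this normalization, Kang et al. (2024) take $a^2=\frac{13}2\ln T$ and $\kappa=52\pi\ln T$, and they replace $Z_{t,v}$ by $\max\{Z_{t,v},1/\sqrt{2\pi}\}$.

## 4 Main Results

Algorithm 1 is one epoch of Zooming TS, started from an empty active set, with the clipping deleted and the two constants left free.

> **Algorithm 1: Unclipped Zooming TS**
>
> **Input:** space $A$, radius multiplier $a\ge1$, variance factor $\kappa>0$.
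>
> Set $J=\emptyset$ and $A_0=A$. For $t=1,\dots,T$:
>
> 1. *Removal (optional).* If some $u,v\in J$ satisfy $\hat f_t(v)-\hat f_t(u)>r_t(v)+2r_t(u)$, delete one such $u$ from $J$ and delete $B(u,r_t(u))$ from $A_0$.
> 2. *Activation.* If $A_0\not\subseteq\bigcup_{v\in J}B(v,r_t(v))$, add an uncovered point of $A_0$ to $J$ and pull it.
> 3. *Selection.* If no arm was activated in this round, pull an arm that maximizes $I_t(v)$ over $J$.

The removal step requires a valid confidence radius, so we allow it only when $a^2\ge\frac{13}2\ln T$. All our results hold with or without it. The *activation rule*, which chooses the uncovered point, may be randomized and may depend on the observed history.

### 4.1 Zooming TS without Clipping

**Theorem 4.1.** *Fix $\kappa_0>\kappa^*(p,z)$. There are constants $C$ and $\gamma$, depending only on $D,p,K,z,\kappa_0$, with the following property. For all $f\in\mathcal L(z,K)$, $\kappa\ge\kappa_0$, $a\ge1$ and $T\ge3$, Algorithm 1 satisfies*
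$$R_L(T)\le C\Big(\frac\beta a\Big)^{1+\frac p{z+2}}\beta^{\frac2{z+2}}\;T^{\frac{z+1}{z+2}}+C\beta^Ce^{Ca^2/\kappa}\,T^{\gamma},$$
*where $\beta=a+(1+\sqrt\kappa)\sqrt{6\ln T}$. Here $\gamma=1/2$ if $z=0$, and $\gamma<\frac{z+1}{z+2}$ if $z>0$.*

The proof is given in Appendix B. Three choices of parameters are of interest.

* With $a=1$ and any constant $\kappa>\kappa^*$, the regret is $\tilde O(T^{(z+1)/(z+2)})$.
* With the parameters of Kang et al. (2024), $a^2/\kappa=1/(8\pi)$. The same rate therefore holds for their algorithm without clipping.
* Let $z>0$ and $a^2=2b\ln T$, where $b$ and $\kappa\ge\kappa_0$ are constants and $b/\kappa$ is small enough. Then the regret is $O\big(T^{(z+1)/(z+2)}(\ln T)^{1/(z+2)}\big)$. This matches the bound for UCB zooming, including its logarithm.

The guarantee of Kang et al. (2024) for switching environments also carries over. Suppose that the reward function changes $c(T)\ge1$ times within $\mathcal L(z,K)$, and restart Algorithm 1 with $a=\kappa=1$ every $H=\lceil (T/c(T))^{(z+2)/(z+3)}\rceil$ rounds. Epochs containing a change cost at most $Hc(T)$, and Theorem 4.1 applies to the others. The dynamic regret is thus $\tilde O\big(c(T)^{1/(z+3)}T^{(z+2)/(z+3)}\big)$.

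The intuition behind the threshold is a comparison of two exponents. An arm can block activation around it for a time whose tail decays roughly like $t^{-\kappa}$. In $t$ rounds, the covering rule can create at most of order $t^{p/(p+2)}$ arms. When $\kappa>p/(p+2)$, arms are created too slowly for their delays to sustain the blocking. The delays are too heavy-tailed for a first-moment argument, so the proof uses a self-bounding inequality for a fractional moment of the search time.

### 4.2 Sharpness of the Variance Threshold

**Theorem 4.2.** *Let $A=[0,1]^p$, let the noise be $N(0,1)$, and fix $\kappa>0$ and $K\ge3^p$. Let $a\ge1$ and the activation rule depend on $T$ in any way.*

1. *If $\kappa<p/(p+2)$ and $0<z\le p$, then*
$$\sup_{f\in\mathcal L(z,K)}R_L(T)\ge T^{\frac{z_\kappa+1}{z_\kappa+2}-o(1)},\qquad\text{where } z_\kappa=z\Big(\frac1\kappa-\frac2p\Big)>z .$$
2. *If $\kappa<1$, then $\sup_{f\in\mathcal L(0,K)}R_L(T)\ge T^{1-\kappa-o(1)}$.*

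The proof is given in Appendix C. Since $\mathcal L(0,K)\subseteq\mathcal L(z,K)$, the two theorems together locate the threshold.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $0<z\le p$. If $\kappa>\kappa^*(p,z)$, Algorithm 1 with $a=1$ attains the zooming rate on $\mathcal L(z,K)$. If $\kappa<\kappa^*(p,z)$, it misses that rate by a power of $T$ for every choice of $a\ge1$ and of the activation rule.*

For $p\ge2$, the optimal regret depends on the zooming dimension, while the variance needed to achieve it depends only on the ambient dimension. As $\kappa^*\uparrow1$ when $p\to\infty$, the ordinary posterior has the smallest variance that works on every cube.

### 4.3 The Role of the Confidence Radius

Theorem 4.1 pairs the ordinary posterior with a radius smaller than the original one. The next result shows that this change is needed.

**Theorem 4.4.** *Let $A=[0,1]^p$, let the noise be $N(0,1)$, and let $a^2=2b\ln T$, where $b,\kappa>0$ are constants. Suppose that the first active arm is a fixed point of $A$.*

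1. *If $\kappa<b$, there is a $1$-Lipschitz function of zooming dimension zero, independent of $T$, for which $R_L(T)=\Omega(T)$.*
2. *If $\kappa\ge b$ and the second arm is chosen deterministically without using the rewards, then*
$$\sup_{f\in\mathcal L(0,2)}R_L(T)\ge T^{\frac12+\frac b{2\kappa}-o(1)}.$$

The proof is also in Appendix C. Informally, TS pulls an arm that trails its best competitor by $\delta$ about $2\kappa\ln T/\delta^2$ times. Its radius then stalls near $\delta\sqrt{b/\kappa}$, which leaves room for a hidden maximizer when $\kappa<b$.

The original radius has $b=13/4$, so Part 1 applies to the ordinary posterior. Since $T^{b/(2\kappa)}=e^{a^2/(4\kappa)}$, Part 2 shows that the exponential dependence on $a^2/\kappa$ in Theorem 4.1 cannot be removed.

## 5 Conclusion

Zooming TS attains the zooming rate without clipping or variance inflation, provided that its radius is on the scale of its sampling standard deviation. For every positive zooming dimension, the critical variance is $\kappa^*(p,z)$ times the posterior variance.

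**Limitations and future works:** We do not settle the critical case $\kappa=\kappa^*$ or the exact regret exponent below it. For $z=0$ and $p\ge3$, our results leave the range $1/2\le\kappa\le p/(p+2)$ open. The lower bounds concern the covering scheme of Algorithm 1, and other adaptive discretizations may have other thresholds. This study is theoretical, and the effect on hyperparameter tuning in practice remains to be measured.

## A Useful Lemmas

When an arm $v$ is activated, we draw its entire noise sequence, which we call its *tape*. Let $S_n(v)$ be the sum of the first $n$ entries. The algorithm sees only the entries that it has used. In the analysis, the past includes the full tapes of all arms activated so far, and stopping times refer to this filtration.

We repeatedly use the sub-Gaussian maximal inequality
$$\Pr\Big(\max_{n\le m}\pm S_n\ge x\Big)\le e^{-x^2/(2m)},\qquad x>0. \tag{3}$$

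A round is *$y$-low* if it is a selection round in which all samples are at most $y$. Let $P_t(y)$ be the number of $y$-low rounds among the first $t$. Let $G_n(v,y)$ be the number of $y$-low rounds in which $v$ is active with count $n$. At that count, the sample of $v$ exceeds $y$ with probability
$$q_n(v,y)=\bar\Phi\Big(\big(y-f(v)-S_n(v)/n\big)\sqrt{n/\kappa}\Big).$$

**Lemma A.1.** *Condition on the past at a stopping time by which $v$ has been activated. Let $G$ be the number of subsequent rounds counted by $G_n(v,y)$, and let $q=q_n(v,y)$. Then $\Pr(G\ge k)\le(1-q)^k$ for integers $k\ge1$, and hence $\mathbb EG\le1/q-1$.*

*Proof.* Consider a selection round in which $v$ is active with count $n$. Reveal the other samples first, and call the round a trial if they are all at most $y$. Each trial succeeds, meaning that $I_t(v)>y$, with conditional probability $q$. After a success, $v$ is pulled and its count never equals $n$ again. Every round counted by $G$ is a failed trial before the first success. ∎

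**Lemma A.2.** *Let $\alpha=p/(p+2)$.*

1. *At any time, the activated arms with count at most $m$, including removed arms, have pairwise distances greater than $a/\sqrt m$.*
2. *In the first $t$ rounds, at most $(D+1)\max\{1,td^2\}^\alpha$ arms are activated in a given ball of radius $d$.*

*Proof.* A new arm lies outside the ball of every earlier arm, whether that ball is active or deleted. Radii never increase, which gives Part 1.

For Part 2, put $x=\max\{1,td^2\}$ and $m=x^{2/(p+2)}/d^2$. Since $a\ge1$, Part 1 and (1) show that at most $Dx^\alpha$ arms in the ball have count at most $m$. At most $t/m\le x^\alpha$ arms have a larger count. ∎

Let $\Omega_1$ be the event that $|S_n(v)|\le\sqrt{6n\ln T}$ for all activated arms $v$ and all $n\le T$. There are at most $T$ arms, so $\Pr(\Omega_1^c)\le2/T$.

**Lemma A.3.** *On $\Omega_1$, if $u$ is removed in round $t$ by comparison with $v$, then*
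$$\Delta(u)>\Delta(v)+r_t(v)/30+r_t(u).$$
*In particular, $v^*$ stays in $A_0$, and an arm is removed only when a strictly better arm is active.*

*Proof.* Removal requires $a^2\ge\frac{13}2\ln T$. On $\Omega_1$, every active arm then satisfies $|\hat f_t-f|\le\sqrt{12/13}\,r_t\le\frac{29}{30}r_t$. Substituting this into the removal condition gives the inequality. It implies $\mathrm{Dist}(u,v^*)\ge\Delta(u)>r_t(u)$, so the deleted ball does not contain $v^*$. ∎

## B Proof of Theorem 4.1

Fix $\mu$ with $\kappa^*<\mu<\min\{1,\kappa_0\}$, and set $\gamma=\max\{1/2,1-\mu\}$. Since $\mu>1/(z+2)$, this $\gamma$ has the stated properties.

In this appendix, $C$ depends only on $D,p,K,z,\kappa_0$, and $\Lambda$ denotes a quantity of the form $C\beta^Ce^{Ca^2/\kappa}$. Both may change from line to line. We may assume that
$$W:=\beta^2(\beta/a)^{p+z+2}\le T,$$
because otherwise the claim follows from $R_L(T)\le T$.

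### B.1 The Clean Event

Let $\Omega$ be the event that $\Omega_1$ and the following two conditions hold.

* Every draw satisfies $|Z_{t,v}|\le\sqrt{6\ln T}$.
* For every activated arm $v$ and every $n\le T$,
$$G_n(v,y)\le\frac{5\ln T}{q_n(v,y)}, \tag{4}$$
both for $y=f^*$ and for $y=f^*-\epsilon/2$ with $\epsilon\ge T^{-1/2}$ dyadic.

The first condition fails with probability at most $2/T$. The second involves at most $T^3$ triples, and each fails with probability at most $T^{-5}$ by Lemma A.1. Hence $\Pr(\Omega^c)\le5/T$. On $\Omega$, every sample satisfies
$$|I_t(v)-f(v)|\le\beta/\sqrt{n_t(v)}. \tag{5}$$

**Lemma B.1.** *On $\Omega$, let $\epsilon\in(0,1]$, $y\ge f^*-\epsilon/2$ and $t\le T$. The number of rounds $s\le t$ with $\Delta(v_s)>\epsilon$ is at most*
$$C\beta^2(\beta/a)^p\epsilon^{-(z+2)}+2P_t(y).$$

*Proof.* Let $\Delta(v)>\epsilon$, and let $r$ be the dyadic number with $r/2<\Delta(v)\le r$. Suppose that $v$ is selected at count $n$ in a round that is not $y$-low. Then (5) gives $\beta/\sqrt n>\Delta(v)-\epsilon/2>r/4$. Including its activation, $v$ is therefore pulled at most $m_r=17\beta^2/r^2$ times outside $y$-low rounds.

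If $v$ has more than $2m_r$ pulls after round $t$, at least half of them occurred in $y$-low rounds. Such arms contribute at most $2P_t(y)$ in total.

By Lemma A.2, the remaining arms at scale $r$ are more than $ar/(6\beta)$ apart. By (1) and the definition of $\mathcal L(z,K)$, there are at most $Kr^{-z}D(6\beta/a)^p$ of them. Multiply by $2m_r$ and sum over dyadic $r>\epsilon$. ∎

### B.2 The Delay Caused by One Arm

Define
$$U(v)=\max_{n\le T}\big(-S_n(v)/\sqrt n\big)_+,\qquad Y(v)=1\Big/\bar\Phi\Big(\frac{a+U(v)}{\sqrt\kappa}\Big).$$
If $f(v)\ge y-a/\sqrt n$, then $1/q_n(v,y)\le Y(v)$. Thus on $\Omega$, for the thresholds $y$ in (4),
$$f(v)\ge y-a/\sqrt n\quad\Longrightarrow\quad G_n(v,y)\le5Y(v)\ln T. \tag{6}$$

**Lemma B.2.** *Conditionally on everything that precedes the drawing of the tape of $v$, we have $\mathbb EY(v)^\mu\le Ce^{Ca^2/\kappa}\ln T$.*

*Proof.* Choose $\theta>1$ with $\theta^3\mu<\kappa_0$. Applying (3) on each block $\theta^j\le n<\theta^{j+1}$ gives
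$$\Pr(U>x)\le(1+\log_\theta T)\,e^{-x^2/(2\theta)}.$$
We have $1/\bar\Phi(x)\le Ce^{\theta x^2/2}$ for $x\ge0$, and $(a+U)^2\le\theta U^2+\frac\theta{\theta-1}a^2$. Consequently,
$$Y^\mu\le Ce^{Ca^2/\kappa}\exp\Big(\frac{\theta^2\mu U^2}{2\kappa_0}\Big).$$
Since $\theta^2\mu/\kappa_0<1/\theta$, integrating against the tail bound proves the claim. ∎

### B.3 The Time to Activate a Good Arm

Let $\tau_\epsilon$ be the number of rounds before an arm with $\Delta\le\epsilon$ is first activated. Set $\tau_\epsilon=T$ if this never happens.

**Lemma B.3.** *For $1/(120T)\le\epsilon\le1$,*
$$\mathbb E\tau_\epsilon^\mu\le C\big(\beta^2(\beta/a)^p\epsilon^{-(z+2)}\big)^\mu+\Lambda\epsilon^{-2\mu}.$$

*Proof.* Write $\tau=\tau_\epsilon$ and $W_0=\beta^2(\beta/a)^p$. For dyadic $d>\epsilon$, let $\mathcal V_d$ be the set of arms activated in the first $\tau$ rounds with $d/2<\mathrm{Dist}(v,v^*)\le d$. There are at most $C\ln T$ such values of $d$.

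Work first on $\Omega$, and consider an $f^*$-low round among the first $\tau$. By Lemma A.3, $v^*$ is covered by an active arm $v$. Its count $n$ satisfies
$$\epsilon<\Delta(v)\le\mathrm{Dist}(v,v^*)\le a/\sqrt n .$$
Hence $v\in\mathcal V_d$ for some $d$, we have $n<4a^2/d^2$, and (6) applies with $y=f^*$. All of the first $\tau$ pulls have gap greater than $\epsilon$, so Lemma B.1 gives
$$\tau\le CW_0\epsilon^{-(z+2)}+40a^2\ln T\sum_dd^{-2}\sum_{v\in\mathcal V_d}Y(v). \tag{7}$$

Whether a new arm belongs to $\mathcal V_d$ is determined before its tape is drawn. Summing Lemma B.2 over the rounds therefore yields
$$\mathbb E\sum_{v\in\mathcal V_d}Y(v)^\mu\le\Lambda\,\mathbb E|\mathcal V_d|. \tag{8}$$
Put $\bar\tau=\max\{1,\tau\epsilon^2\}$. Since $\mu>\alpha$ and $d>\epsilon$, Lemma A.2 gives
$$d^{-2\mu}|\mathcal V_d|\le(D+1)\,d^{-2\mu}(d/\epsilon)^{2\alpha}\,\bar\tau^\alpha\le(D+1)\,\epsilon^{-2\mu}\,\bar\tau^\alpha. \tag{9}$$

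Raise (7) to the power $\mu$, use the subadditivity of $x\mapsto x^\mu$, and take expectations. The event $\Omega^c$ contributes at most $5T^{\mu-1}\le5$ to $\mathbb E\tau^\mu$. By (8), (9) and Jensen's inequality, the finite number $M=\mathbb E\bar\tau^\mu$ satisfies
$$M\le6+C(W_0\epsilon^{-z})^\mu+\Lambda M^{\alpha/\mu}.$$
If the last term is at most $M/2$, then $M\le C(W_0\epsilon^{-z})^\mu$. Otherwise $M\le(2\Lambda)^{\mu/(\mu-\alpha)}$, which is again of the form $\Lambda$. The lemma follows from $\mathbb E\tau^\mu\le\epsilon^{-2\mu}M$. ∎

### B.4 Completion of the Proof

Fix a dyadic $\epsilon\ge T^{-1/2}$, and let $N_\epsilon$ be the number of rounds with $\Delta(v_t)>\epsilon$. Put
$$y=f^*-\epsilon/2,\qquad\epsilon'=\frac{a\epsilon}{120\beta}\in\Big[\frac1{120T},\frac\epsilon4\Big].$$
Call an arm *settled* if its gap is at most $\epsilon'$ and its count exceeds $16\beta^2/\epsilon^2$.

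Work on $\Omega$. By (5), no round is $y$-low while a settled arm is active. Suppose that an arm with gap at most $\epsilon'$ is removed by comparison with $v$. Lemma A.3 gives $\Delta(v)<\epsilon'$ and $r_t(v)<30\epsilon'$, so $v$ is settled. By induction, a settled arm is active at all times after the first such removal.

Let $w$ be the first arm activated with gap at most $\epsilon'$. By the preceding paragraph, in every later $y$-low round $w$ is active with count at most $16\beta^2/\epsilon^2$. Since $f(w)\ge y$, (6) gives
$$P_T(y)\le\tau_{\epsilon'}+80\beta^2\epsilon^{-2}\,Y(w)\ln T,$$
where the last term is zero if $w$ does not exist. Combining this with Lemmas B.1–B.3 and $\Pr(\Omega^c)\le5/T$, we obtain
$$\mathbb EN_\epsilon^\mu\le C\big(W\epsilon^{-(z+2)}\big)^\mu+\Lambda\epsilon^{-2\mu}.$$

Let $\epsilon_0$ be the smallest dyadic number that is at least $(W/T)^{1/(z+2)}$. Then $\epsilon_0\ge T^{-1/2}$. Using $N_\epsilon\le T^{1-\mu}N_\epsilon^\mu$ and summing over dyadic $\epsilon\ge\epsilon_0$,
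$$
\begin{aligned}
R_L(T)&\le\epsilon_0T+\sum_\epsilon\epsilon\,\mathbb EN_\epsilon\\
&\le\epsilon_0T+C\epsilon_0T\sum_\epsilon\Big(\frac{\epsilon_0}\epsilon\Big)^{\mu(z+2)-1}+\Lambda T^{1-\mu}\sum_\epsilon\epsilon^{1-2\mu}.
\end{aligned}
$$
The first sum is bounded because $\mu(z+2)>1$. The second has $O(\ln T)$ terms, and $T^{1-\mu}\epsilon^{1-2\mu}\le T^\gamma$ for $T^{-1/2}\le\epsilon\le1$. Therefore
$$R_L(T)\le CW^{1/(z+2)}T^{(z+1)/(z+2)}+\Lambda T^\gamma,$$
which is the claimed bound. ∎

## C Proofs of Theorems 4.2 and 4.4

Throughout this appendix, $\kappa$ is fixed and the noise is $N(0,1)$.

### C.1 Additional Lemmas

**Lemma C.1.** *There is a constant $C_\kappa$ such that, for each $\xi>0$, the tape of a new arm $w$ satisfies*
$$\sum_{n\ge1}\Big(\frac1{q_n(w,f(w)-\xi)}-1\Big)\le C_\kappa\xi^{-2} \tag{10}$$
*with probability at least $0.9$.*

We call $w$ *steady* when (10) holds.

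*Proof.* For $j\in\mathbb Z$, consider the block of positive integers $n$ with $2^{j-1}<n\xi^2\le2^j$. It has at most $2^j\xi^{-2}$ elements. Put $x_j=2\sqrt{\ln(40(1+j^2))}$. By (3), the probability that $S_n<-x_j\sqrt n$ somewhere in the block is at most $e^{-x_j^2/4}=1/(40(1+j^2))$. These probabilities sum to less than $0.1$.

We have $q_n=\Phi\big((\xi\sqrt n+S_n/\sqrt n)/\sqrt\kappa\big)$, and the function $\omega=\bar\Phi/\Phi$ is decreasing. Outside the exceptional events, the sum in (10) is therefore at most
$$\xi^{-2}\sum_{j\in\mathbb Z}2^j\,\omega\Big(\frac{2^{(j-1)/2}-x_j}{\sqrt\kappa}\Big).$$
As $j\to-\infty$, the factor $\omega(\cdot)$ grows polynomially in $|j|$. As $j\to+\infty$, it is eventually at most $\exp(-2^j/(8\kappa))$. Hence the series converges. ∎

**Lemma C.2.** *Let $1\le m_0\le m_1$ be integers and let $h\ge0$. Suppose that, at a stopping time, distinct arms $u$ and $w$ have been activated, $w$ is steady, $u$ has count at most $m_0$, and*
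$$f(u)+S_n(u)/n\le f(w)-\xi-h\sqrt{\kappa/n}\qquad\text{for }m_0\le n\le m_1. \tag{11}$$
*Then the conditional probability that the count of $u$ exceeds $m_1$ while $w$ is still active is at most*
$$\frac{Te^{-h^2/2}+C_\kappa\xi^{-2}}{m_1-m_0+1}. \tag{12}$$

*Proof.* The event requires $m_1-m_0+1$ selections of $u$ at counts in $[m_0,m_1]$, all with $w$ active. By (11), in each such round either $Z_{t,u}>h$ or the round is $(f(w)-\xi)$-low. The expected number of rounds of the first kind is at most $Te^{-h^2/2}$. For the second kind it is at most $C_\kappa\xi^{-2}$, by Lemma A.1 applied to $w$ and by (10). Markov's inequality completes the proof. ∎

### C.2 Proof of Theorem 4.2

We first show that few arms are activated on a plateau, and then place a peak where no arm is likely to be.

**Unlucky arms on a plateau.** Let $\ell=\ell(T)\in(0,1]$ satisfy $X:=T\ell^2\to\infty$. Put $Q=[0,\ell]^p$ and $f_0(v)=-\mathrm{Dist}(v,Q)$. For a small constant $\eta>0$, define
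$$m_1=\lfloor\ell^{-2}\rfloor,\quad m_0=\lceil(1-\eta)m_1\rceil,\quad h=\sqrt{2(1+\eta)\ln X},\quad\xi=\frac{\eta h}{\sqrt{m_1}}.$$
Since $m_1-m_0+1>\eta m_1$ and $T\le2Xm_1$, the quantity (12) is at most
$$2X^{-\eta}/\eta+C_\kappa/(\eta^3h^2)=o(1).$$

Call a tape *unlucky* if $S_n\le-(\eta+\sqrt\kappa)h\sqrt{m_1}$ for all $n\in[m_0,m_1]$. This holds if $S_{m_0}$ is at least $2\sqrt{m_1}$ below that level and $S_n-S_{m_0}\le2\sqrt{m_1}$ throughout the interval. By independence and (3), the probability $\nu$ of an unlucky tape satisfies
$$\nu\ge\frac12\,\bar\Phi\Big(\frac{(\eta+\sqrt\kappa)h+2}{\sqrt{1-\eta}}\Big)=X^{-\kappa_\eta-o(1)},\qquad\kappa_\eta=(\eta+\sqrt\kappa)^2\,\frac{1+\eta}{1-\eta}.$$
Note that $\kappa_\eta\to\kappa$ as $\eta\to0$.

Run the algorithm on $f_0$. Let $w$ be the first arm activated in $Q$, and let $u$ be the first later arm in $Q$ with an unlucky tape. Then $f_0(u)=f_0(w)=0$, so (11) holds. While the count of $u$ is at most $m_1$, its ball contains $Q$, and no arm can be activated in $Q$. Lemma C.2 thus gives the following fact.

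> **(★)** Given the past at the activation of $u$, if $w$ is steady, then the probability that another arm is activated in $Q$ while $w$ is active is $o(1)$.

The arm $w$ is optimal for $f_0$, so on $\Omega_1$ it is never removed.

**Part 1.** Fix $\lambda\in(\kappa,p/(p+2))$ and choose $\eta$ with $\kappa_\eta<\lambda$. Set
$$z_\lambda=z\Big(\frac1\lambda-\frac2p\Big),\qquad\epsilon=T^{-1/(z_\lambda+2)},\qquad\ell=\epsilon^{1-z/p}.$$
Then $X=\epsilon^{-z/\lambda}\to\infty$ and $(\ell/\epsilon)^p=X^\lambda$.

Let $k=1+\lceil3/\nu\rceil$, so that $k=o(X^\lambda)$. If more than $k$ arms are activated in $Q$, then one of the following occurs:

* $\Omega_1$ fails, which has probability at most $2/T$;
* $w$ is not steady, which has probability at most $0.1$;
* none of the next $k-1$ arms in $Q$ is unlucky, which has probability at most $e^{-3}$;
* the event in (★) occurs, which has probability $o(1)$.

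For large $T$, at most $k$ arms are therefore activated in $Q$ with probability at least $3/4$.

The cube $Q$ contains $\lfloor\ell/(2\epsilon)\rfloor^p\ge4^{-p}X^\lambda$ disjoint open cubes of side $2\epsilon$. By averaging, one of them, with center $x$, receives no arm with probability at least $1/2$. Define
$$f_x(v)=\max\{f_0(v),\ \epsilon-\|v-x\|\}.$$
This function is $1$-Lipschitz, has maximum $\epsilon$, and equals $f_0\le0$ outside the small cube. The runs on $f_0$ and $f_x$ have the same law until an arm is activated in that cube. Hence, on $f_x$,
$$R_L(T)\ge\epsilon T/2=\tfrac12T^{(z_\lambda+1)/(z_\lambda+2)}.$$

It remains to check that $f_x\in\mathcal L(z,K)$. For $r<\epsilon$, the set $\{\Delta\le r\}$ is a single ball. For $r\ge\epsilon$, it lies in $[0,\ell+r]^p$ and is covered by $2^p\max\{1,\ell/r\}^p$ balls of radius $r$. This number is at most $2^pr^{-z}$, because $\ell^p=\epsilon^{p-z}\le r^{p-z}$. Letting $\lambda\downarrow\kappa$ proves Part 1.

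**Part 2.** Take $\ell=1$, so that $Q=A$, $f_0=0$ and $X=T$. Choose $\eta$ with $\kappa_\eta<1$. The first arm is steady with probability at least $0.9$. If a second arm is activated, it is unlucky with conditional probability $\nu$. By (★), for large $T$, the probability that at most two arms are ever activated is at least
$$0.9\,\nu\,(1-o(1))-2/T\ge\nu/2 .$$

Take $\epsilon=1/6$ and three disjoint open cubes of side $1/3$ in $A$. One of them, with center $x$, receives no arm with probability at least $\nu/6$. The corresponding function $f_x$ belongs to $\mathcal L(0,3^p)$, and its regret is at least $\nu T/36\ge T^{1-\kappa_\eta-o(1)}$. Letting $\eta\downarrow0$ proves Part 2. ∎

### C.3 Proof of Theorem 4.4

Let $u$ be the first arm. It is pulled until its ball stops covering the cube, at which point a second arm $w$ is activated. A ball that covers the cube has radius at least $1/2$. At that time the count of $u$ is thus at most $4a^2+1\le5a^2$, and $\|w-u\|>1/\sqrt5>1/4$.

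For Part 1, let $F=\{v\in A:\|v-u\|\ge1/4\}$. For Part 2, let $F=\{w\}$, which is deterministic by assumption. In both cases $w\in F$.

Fix $\eta\in(0,1/8)$, and let $\delta\in(0,1/10]$ be chosen below. Pick $v^*\in A$ with $\|v^*-u\|=(1-\eta)\delta$, and define
$$f(v)=\max\{\eta\delta-\|v-v^*\|,\ -\mathrm{Dist}(v,F)\}.$$
This function is $1$-Lipschitz, and
$$f^*=\eta\delta,\qquad f(u)=-(1-2\eta)\delta,\qquad f(w)=0,\qquad f\le0\ \text{ outside }B(u,\delta).$$

We apply Lemma C.2 at the activation of $w$, with
$$m_1=\lfloor a^2/\delta^2\rfloor,\quad m_0=\lceil(1-\eta)m_1\rceil\ge5a^2,\quad\xi=\eta\delta,\quad h=(1-4\eta)\delta\sqrt{m_0/\kappa}.$$
Since $\delta^2m_1\to\infty$, inequality (3) shows that $S_n(u)/n\le\eta\delta$ for all $n\in[m_0,m_1]$ with probability $1-o(1)$. On this event (11) holds. The arm $w$ is steady with probability at least $0.9$. Moreover,
$$h^2/2=(\rho_\eta+o(1))\ln T,\qquad\rho_\eta=(1-4\eta)^2(1-\eta)\,b/\kappa .$$
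Consequently, the quantity (12) is at most
$$\delta^2\,T^{1-\rho_\eta+o(1)}+O(1/\ln T). \tag{13}$$

Until the count of $u$ exceeds $m_1$, no other arm can be activated in $B(u,\delta)$, even if $u$ is removed. During that time all active arms have mean at most $0$, so on $\Omega_1$ the arm $w$ stays active by Lemma A.3.

Suppose that (13) tends to zero. Then, with probability at least $0.9-o(1)$, the count of $u$ never exceeds $m_1$, and every pull has gap at least $\eta\delta$. For large $T$, this gives
$$R_L(T)\ge0.8\,\eta\delta T. \tag{14}$$

**Part 1.** Choose $\eta$ with $\rho_\eta>1$ and take $\delta=1/10$. Then (13) tends to zero, and (14) is linear in $T$. The function $f$ does not depend on $T$. It has zooming dimension zero, because $\{\Delta\le r\}=B(v^*,r)$ for all $r<\eta\delta$.

**Part 2.** Fix $0<\rho<b/\kappa$, choose $\eta$ with $\rho_\eta>\rho$, and take $\delta=T^{-(1-\rho)/2}$. Then (13) tends to zero, and (14) gives $R_L(T)\ge0.8\,\eta\,T^{(1+\rho)/2}$. For every $r$ we have $\{\Delta\le r\}\subseteq B(v^*,r)\cup B(w,r)$, so $f\in\mathcal L(0,2)$. Letting $\rho\uparrow b/\kappa$ completes the proof. ∎
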